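# Sharp Recovery Conditions for Multiple Orthogonal Least Squares with Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multiple orthogonal least squares (MOLS) selects $L$ atoms per iteration and reduces to orthogonal least squares (OLS) when $L=1$. Using a Gaussian matrix model, Lu et al. proposed a coherence condition under which every iteration finds a correct atom of a $K$-sparse signal. For small coherence $\mu$, it reads $K<\frac23(1/\mu+1)$ for all $L$. We determine the actual threshold for an $M\times N$ Gaussian matrix, uniformly over supports and coefficients. When $N$ is superpolynomial in $M$, it is asymptotically $\min\{\sqrt{2L}/\mu,\ M/L\}$. For smaller $N$, we find its order, and also its leading constant unless $L^3$ is comparable to $M\log N$. The best choice of $L$ gives sparsity of order $(\log N)^{1/3}\mu^{-4/3}$. The sufficient conditions extend to noisy measurements.

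## I. Introduction

Compressed sensing asks when a vector $\mathbf x\in\mathbb R^N$ with at most $K$ nonzero entries can be found from $\mathbf y=\mathbf D\mathbf x\in\mathbb R^M$. Greedy methods such as orthogonal matching pursuit (OMP) and OLS build the support one index at a time, whereas MOLS [2] adds $L$ indices at once. An exact recovery condition (ERC) for these methods guarantees that every iteration finds at least one correct index.

One group of ERCs uses the restricted isometry property (RIP). Wang and Li [2] proved that $\delta_{LK}<\sqrt L/(\sqrt K+2\sqrt L)$ suffices for $L\ge2$, and Kim and Shim [3] obtained $\delta_{LK-L+2}<\sqrt{L/(K+2L-1)}$. The optimal constant for OLS is given in [4]. For a Gaussian matrix, $\delta_s$ is of order $\sqrt{s\log(N/s)/M}$. These conditions therefore need $M$ to be at least of order $K^2$, whatever $L\le K$ is used.

A second group uses the mutual incoherence property (MIP). The condition $K<\frac12(1/\mu+1)$ suffices for OMP and OLS [5], [6], and it relaxes to $K<1/\mu$ for strongly decaying signals [8]. For general signals, Lu et al. [1, Theorem 2] give a bound for OLS and MOLS whose low-coherence form is
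$$K<\tfrac23\left(1/\mu+1\right).\tag{1}$$
This cannot hold for every matrix. The $2K$ vertices of a regular simplex have $\mu=1/(2K-1)$ and sum to zero, so two $K$-sparse signals share the same measurements (cf. [7]). The proof in [1] uses a lemma on matrices with independent $\mathcal N(0,1/M)$ entries as $M\to\infty$, and we work in that model.

The difficulty with MOLS is that it can collect almost $KL$ wrong atoms. RIP arguments allow for every possible set of such atoms, which cancels the benefit of a large $L$. We show that the algorithm can reach far fewer sets. Our contributions are as follows.

1. We bound the expected number of reachable sets by $N^KM^{14K}$, independently of $L$.
2. We derive ERCs and matching converses. For fixed $L$, the constant $2/3$ in (1) becomes at least $\sqrt{2L}$. For growing $L$, the order $1/\mu$ is exceeded, and $M$ of order $K^{3/2}\sqrt{\log N}$ is enough.
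3. We show that the same sparsity levels are admissible under Gaussian noise.

Three earlier ideas enter the proofs. Tropp and Gilbert [9] used the independence of unselected columns from the run, for one fixed signal. Yang and de Hoog [10] separated the conditioning of the support from its correlation with a wrong atom, and for $L=1$ our sufficiency argument is close to theirs. Our converse extends the device of aligning a signal with one wrong atom [11], [12].

Section II fixes the model. Sections III and IV treat the noiseless and noisy cases. Section V compares the conditions, and Section VI concludes.

## II. Preliminaries

### A. Notations

We write $\mathbf D_j$ for the $j$-th column of $\mathbf D$, and $\mathbf D_T$, $\mathbf x_T$ for restrictions to an index set $T$. The orthogonal projection onto ${\rm span}(\mathbf D_T)$ is $\mathbf P_T$, and $\mathbf P_T^\perp=\mathbf I-\mathbf P_T$. The projection onto a subspace $E$ is $\mathbf P_E$. The Euclidean and spectral norms are both written $\|\cdot\|$. Logarithms are natural, and "with high probability" (w.h.p.) means with probability tending to one.

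### B. Measurement model

The entries of $\mathbf D$ are independent $\mathcal N(0,1/M)$ variables. The integers $N,K,L$ may depend on $M$, and throughout
$$M\to\infty,\qquad N\ge2M,\qquad L\log M\log N=o(M).\tag{2}$$
The coherence $\mu$ is the largest absolute inner product between two distinct normalized columns. By [14, Corollary 2.1 and Theorem 4], whenever $\log N=o(M)$,
$$\mu\sqrt{M/\log N}\to2\quad\text{in probability}.\tag{3}$$

We also use [15, Theorem II.13]. If an $m\times b$ matrix $\mathbf G$ has independent $\mathcal N(0,1)$ entries, then for $\tau>0$,
$${\rm P}\Big\{\sup_{\|\mathbf z\|=1}\big|\|\mathbf G\mathbf z\|-\sqrt m\big|>\sqrt b+\tau\Big\}\le2e^{-\tau^2/2}.\tag{4}$$
If $K\log N=o(M)$, a union bound then gives, w.h.p.,
$$\|\mathbf D_S\mathbf z\|=(1+o(1))\|\mathbf z\|\quad\text{uniformly in }\mathbf z\text{ and }|S|\le K.\tag{5}$$

### C. OLS and MOLS algorithms

For $\mathbf r\perp{\rm span}(\mathbf D_T)$, define the score
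$$\phi_T(\mathbf a,\mathbf r)=\frac{|\langle\mathbf a,\mathbf r\rangle|}{\|\mathbf P_T^\perp\mathbf a\|}.\tag{6}$$
It is 1-Lipschitz in $\mathbf r$ and does not depend on the length of $\mathbf a$. Our results therefore also apply after the columns are normalized.

MOLS starts from $T^0=\emptyset$. In iteration $l+1$, it computes $\mathbf r^l=\mathbf P_{T^l}^\perp\mathbf y$. It then forms $T^{l+1}$ by adding the $L$ indices $j\notin T^l$ with the largest $\phi_{T^l}(\mathbf D_j,\mathbf r^l)$. Ties may be broken in any way.

**Definition 1.** An iteration is *correct* if it adds an index of ${\rm supp}(\mathbf x)$. A run is *successful* if all its iterations are correct until the support is covered, and at most $M$ columns have been selected by then. The *reconstructible sparsity level* $K^\star$ is the largest $K$ such that every run on every $K$-sparse signal is successful.

Almost surely, any $M$ columns are linearly independent. A successful noiseless run thus returns $\mathbf x$ exactly, by least squares, within $K$ iterations.

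## III. Exact Recovery Conditions

### A. Sets reachable by MOLS

**Definition 2.** Fix $K$ and an index set $B$. Let $\mathcal F_B$ be the family of pairs $(T,S)$ of index sets disjoint from $B$ with the following properties.

- We have $|S|\le K$ and $\|\mathbf D_S\|\le2$.
- There are a vector $\mathbf x$ with support $S$ and a chain $\emptyset=T^0\subset\dots\subset T^t=T$, with $t<K$ and $|T^l|=lL$, that satisfy (7) and (8) below for every $l<t$.

With $U^l=S\setminus T^l$ and $\mathbf r^l=\mathbf P_{T^l}^\perp\mathbf D\mathbf x$, the conditions are
$$\|\mathbf r^l\|\ge M^{-1}\|\mathbf x_{U^l}\|>0,\tag{7}$$
$$\phi_{T^l}(\mathbf D_j,\mathbf r^l)\le\phi_{T^l}(\mathbf D_w,\mathbf r^l)+M^{-8}\|\mathbf x_{U^l}\|\tag{8}$$
for all $w\in T^{l+1}\setminus(T^l\cup S)$ and $j\notin T^{l+1}\cup S\cup B$.

Thus the wrong atoms are ranked almost as MOLS would rank them if the columns in $B$ were deleted. In particular, $\mathcal F_B$ is independent of $\mathbf D_B$.

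**Lemma 1.** Fix $\varepsilon\in(0,1)$ and let $KL\le(1-\varepsilon)M$. For large $M$, every $B$ with $|B|+K\le\varepsilon M$ satisfies
$${\rm E}|\mathcal F_B|\le N^KM^{14K}.$$

*Proof:* See Appendix A.

From now on, let $\Lambda=\log N+15\log M$, so that $\Lambda\le16\log N$.

**Lemma 2.** Under the assumptions of Lemma 1, the following holds w.h.p. for all nonempty $B$ with $|B|+K\le\varepsilon M$ and all $(T,S)\in\mathcal F_B$. Let $E$ be either of
$$E_1={\rm span}(\mathbf D_{T\cup S})^\perp,\qquad E_2={\rm span}(\mathbf D_S)+{\rm span}(\mathbf P_T\mathbf D_S).$$
Then every unit vector $\mathbf z$ satisfies
$$\Big|\|\mathbf P_E\mathbf D_B\mathbf z\|-\sqrt{\tfrac{\dim E}{M}}\Big|\le\sqrt{\tfrac{|B|}{M}}+\sqrt{\tfrac{2(K+|B|)\Lambda}{M}}.\tag{9}$$

*Proof:* See Appendix B.

### B. ERCs for OLS and MOLS algorithms

**Theorem 1.** Fix $\varepsilon\in(0,1)$. Suppose that
$$KL\le(1-\varepsilon)M\quad\text{and}\quad2K^2\Gamma\le(1-\varepsilon)LM\tag{10}$$
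with $\Gamma=\Lambda$. Then w.h.p. every run on every $K$-sparse signal is successful. If $KL=o(M)$, the same holds with $\Gamma=\log(N/K)$.

*Proof:* See Appendix C.

To state the converse, put
$$h=\log\frac{N^2}{LM},\qquad\kappa=\sqrt{\frac{LM}{h}},\qquad\overline K=\min\Big\{\kappa,\frac ML\Big\}.$$
We have $h\le2\log N$, so $\overline K\to\infty$ by (2). Moreover, for large $M$,
$$L^3\le2M\log N\quad\Longrightarrow\quad h\ge\tfrac12\log N.\tag{11}$$
Indeed, the premise and (2) give $L^4\le M^2$, and hence $LM\le N^{3/2}$.

**Theorem 2.** Almost surely, $K^\star\le M/L$. If $\kappa\le M/L$ and $\varepsilon>0$ is fixed, then w.h.p. there is a nonzero $\lfloor(1+\varepsilon)\kappa\rfloor$-sparse signal on which the first iteration selects only wrong atoms.

*Proof:* See Appendix D.

Together, these give the main result.

**Theorem 3.** For every fixed $\varepsilon>0$, w.h.p.
$$\overline K/12\le K^\star\le(1+\varepsilon)\overline K.$$
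Furthermore, $K^\star/\overline K\to1$ in probability in each of these cases:

1. $\log M=o(\log N)$;
2. $L^3=o(M\log N)$;
3. $M\log N=o(L^3)$.

*Proof:* See Appendix E.

**Corollary 1.** In each of the three cases, and for fixed $\varepsilon\in(0,1)$, w.h.p. all runs on $K$-sparse signals are successful whenever
$$K\le(1-\varepsilon)\min\Big\{\frac{\sqrt{2L}}{\mu},\frac ML\Big\}.\tag{12}$$
In case 1, the factor $1-\varepsilon$ cannot be replaced by $1+\varepsilon$.

*Proof:* By (3), $\kappa\mu$ is asymptotic in probability to $2\sqrt{L\log N/h}$. This is at least $\sqrt{2L}$, and it is asymptotic to $\sqrt{2L}$ in case 1. ∎

*Remark 1:* Let $L$ and the compression ratio $M/N$ be fixed, as in [1, Remark 2]. Then $h\sim\log N$, so $K^\star\mu\to2\sqrt L$ in probability. This exceeds (1) by the factor $3\sqrt L$.

*Remark 2:* Suppose that $L=\lceil(M\log N)^{1/3}\rceil$ satisfies (2), as it does when $\log N\le M^{0.49}$. Then $K^\star$ is of order
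$$(M^2/\log N)^{1/3}\asymp(\log N)^{1/3}\mu^{-4/3}.$$
No $L$ satisfying (2) gives a larger order. This follows by multiplying $\overline K\le M/L$ with the bound $\overline K^2\le2LM/\log N$ from Appendix E.

## IV. Noisy Recovery Conditions

Now let $\mathbf y=\mathbf D\mathbf x+\mathbf e$, where $\mathbf e\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ is independent of $\mathbf D$ and $\sigma>0$.

**Theorem 4.** Assume either set of hypotheses of Theorem 1. Then w.h.p. every run is successful on every $K$-sparse signal whose nonzero entries satisfy $|x_i|\ge\sigma\sqrt{8M/\varepsilon}$. In particular, the support is covered within $K$ iterations.

*Proof:* See Appendix F.

The required amplitude has the same order $\sigma\sqrt M$ as in [1, Corollary 1], but it applies over the larger sparsity range (10).

## V. Comparisons with Existing Conditions

The table lists the guaranteed sparsity levels when $\log M=o(\log N)$.

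| Result | Algorithms | Sparsity level |
|---|---|---|
| MIP condition [5], [6] | OMP, OLS | $\frac12(1/\mu+1)$ |
| Lu et al. [1] | OLS, MOLS | $\frac23(1/\mu+1)$ |
| RIP conditions [2]–[4] | OLS, MOLS | $O(1/\mu)$ for all $L\le K$ |
| Corollary 1 (asymptotically exact) | OLS, MOLS | $\min\{\sqrt{2L}/\mu,\ M/L\}$ |

Every row requires a correct atom in every iteration. If iterations without a correct atom are allowed, greedy methods can recover signals from fewer measurements, as [13] shows for generalized OMP. Theorem 2 does not address that weaker requirement.

## VI. Conclusion

For Gaussian matrices, selecting $L$ atoms per iteration raises the reconstructible sparsity level by a factor of order $\sqrt L$, until the selected atoms fill the measurement space. The proof rests on the small number of sets that MOLS can reach. The results are asymptotic. The leading constant remains open when $N$ is polynomial in $M$ and $L^3\asymp M\log N$, where Theorem 3 determines it within a factor of 12.

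## Appendix A: Proof of Lemma 1

*Step 1: Discretizing the signals.* Take $\mathbf x$ and a chain as in Definition 2. List $S=(i_1,\dots,i_k)$ in order of selection, with unselected indices last. Let $\mathbf u_a$ be the normalization of $(x_{i_a},\dots,x_{i_k})$. Then $\mathbf u_k=\pm1$ and
$$\mathbf u_a=(\cos\omega_a,\ \sin\omega_a\,\mathbf u_{a+1}),\qquad\omega_a\in[0,\pi].$$
Round each angle to the nearest multiple of $M^{-8}$, and define $\hat{\mathbf u}_a$ by the same recursion. Since
$$\|\mathbf u_a-\hat{\mathbf u}_a\|\le|\omega_a-\hat\omega_a|+\|\mathbf u_{a+1}-\hat{\mathbf u}_{a+1}\|,$$
all errors are at most $KM^{-8}/2\le M^{-7}/2$.

A *template* consists of the list, the nondecreasing sequence $g_l=|S\cap T^l|$ for $l\le t$, the sign $\mathbf u_k$, and the rounded angles. The number of templates is at most
$$2N^K\cdot4^K\cdot2(4M^8)^{K-1}\le N^KM^{9K}.$$

For $l<t$, put
$$\hat{\mathbf r}^l=\mathbf P_{T^l}^\perp\mathbf D_{U^l}\hat{\mathbf u}_{g_l+1},\qquad\psi_l(\mathbf a)=\phi_{T^l}\big(\mathbf a,\hat{\mathbf r}^l/\|\hat{\mathbf r}^l\|\big).$$
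The vector $\hat{\mathbf r}^l$ is within $M^{-7}$ of $\mathbf r^l/\|\mathbf x_{U^l}\|$, so its norm is at least $1/(2M)$ by (7). For the indices $w,j$ in (8), it follows that
$$\psi_l(\mathbf D_j)\le\psi_l(\mathbf D_w)+\eta,\qquad\eta=6M^{-6}.\tag{13}$$

*Step 2: Paths.* Fix a template. A *path* of length $l\le t$ is a sequence $\pi=(W^1,\dots,W^l)$ of disjoint sets outside $B\cup S$, with $|W^s|=L-(g_s-g_{s-1})$. With the template, it determines the sets $T^s$ for $s\le l$ and hence the corresponding scores $\psi_s$. These are almost surely well defined, because $|T^s\cup S|\le M$.

Call a column *free* if its index lies outside $B\cup S\cup W^1\cup\dots\cup W^l$. The number $n$ of free columns satisfies $N/2\le n\le N$. Define
$$C_\pi=\{\mathbf a:\ \psi_s(\mathbf a)\le\psi_s(\mathbf D_w)+\eta\ \text{ for all }s<l,\ w\in W^{s+1}\},$$
and let $p_\pi$ be its Gaussian measure. Both depend only on the columns that are not free.

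Call $\pi$ *admissible* if, for each prefix $\pi'$ including $\pi$, all columns free for $\pi'$ lie in $C_{\pi'}$. By (13), every pair in $\mathcal F_B$ comes from a template and an admissible path of length $t$.

The sets $C_{\pi'}$ are nested. Admissibility is therefore the intersection of an event $\mathcal A_\pi$, determined by the columns that are not free, with the event that all free columns lie in $C_\pi$. Given the columns that are not free, its probability is $1_{\mathcal A_\pi}p_\pi^n$.

Call $\pi$ *regular* if $p_\pi\ge p_0:=N^{-4M/N}$. Prefixes of regular paths are regular. There are at most $N^M$ paths of length $t$, so the expected number of admissible irregular ones is at most $N^Mp_0^{N/2}\le1$. Since $(\log N)/N$ is decreasing, $N\ge2M$ and $4\log N\le M$, we also have
$$p_0\ge\frac1{4M^2},\qquad1-p_0\le\frac{M^2}{N}.\tag{14}$$

*Step 3: Near ties are rare.* For an independent Gaussian vector $\mathbf a$, the variable $\psi_l(\mathbf a)$ has density $f(b)\propto(1-b^2)^{(m-3)/2}$ on $[0,1]$. Here $m=M-lL\in[\varepsilon M,M]$. Let $F(b)={\rm P}\{\psi_l(\mathbf a)>b\}$, and call $b\ge0$ *high* if $F(b+\eta)\le M^2/N$. We claim that every high $b$ satisfies
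$$F(b)-F(b+\eta)\le q:=\frac1{4M^2N}.\tag{15}$$

The density is decreasing, and $|(\log f)'|\le M$ on $[0,0.6]$. For $b\le1/2$, this gives
$$F(b+\eta)\ge f(b+2/M)/M\ge e^{-2}f(b)/M.$$
If such a $b$ is high, the left side of (15) is at most $\eta f(b)\le e^2\eta M^3/N\le q$.

Taking $b=0$ in the same estimate gives $f(0)\le e^2M$. For $b>1/2$, we thus have $F(b)\le e^2M(3/4)^{(m-3)/2}\le q$, because $\log N=o(M)$. This proves (15).

The high values form a closed half-line. Applying (15) at its endpoint shows that $\psi_l(\mathbf a)$ is high with probability at most $2M^2/N$.

*Step 4: Counting extensions.* Let $(\pi,W)$ be an admissible regular extension of a path $\pi$ of length $l<t$. If the template prescribes $W=\emptyset$, there is at most one extension. Otherwise, let $w\in W$ minimize $\psi_l(\mathbf D_w)$, and put $b_w=\psi_l(\mathbf D_w)$. Regularity and (14) force $b_w$ to be high.

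Among the indices free for $\pi$, the set $W$ contains all those with score above $b_w+\eta$ and none with score below $b_w$. The number of extensions is therefore at most
$$1\{\pi\text{ admissible}\}\sum_w1\{b_w\text{ high}\}\prod_{j\ne w}\Big(1+1\{b_w\le\psi_l(\mathbf D_j)\le b_w+\eta\}\Big),$$
where $w$ and $j$ range over the free indices.

Condition on the columns that are not free, with $\pi$ regular. By independence, (14) and (15), the expectation of this count is at most $1_{\mathcal A_\pi}$ times
$$n\,\frac{2M^2}{N}(p_\pi+q)^{n-1}\le\frac{2M^2}{p_0}\Big(1+\frac1N\Big)^Np_\pi^n\le M^5p_\pi^n.$$
Each iteration thus multiplies the expected number of admissible regular paths by at most $M^5$. A template has at most $M^{5t}+1\le M^{5K}$ admissible paths of length $t$ in expectation. Summing over templates proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Fix $B$ and condition on the columns outside it. This fixes $\mathcal F_B$ and all the subspaces $E$. In an orthonormal basis of $E$, the matrix $\sqrt M\,\mathbf P_E\mathbf D_B$ is standard Gaussian.

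Apply (4) with $\tau^2=2(K+|B|)\Lambda$, sum over $\mathcal F_B$, and take expectations. By Lemma 1, the total failure probability over all $B$ is at most
$$\sum_{b\ge1}4N^{b}N^KM^{14K}e^{-(K+b)\Lambda}=4M^{-K}\sum_{b\ge1}M^{-15b},$$
which tends to zero. ∎

## Appendix C: Proof of Theorem 1

*Step 1: Preparations.* Both choices of $\Gamma$ satisfy $\Gamma\ge\frac13\log N$. For $\Gamma=\log(N/K)$, note that $2\Gamma\ge1$, so (10) gives $K^2\le LM\le M^2/K$ and hence $K\le N^{2/3}$. Consequently,
$$\Lambda=O(\Gamma),\qquad(K\log N)^2=O(LM\log N)=o(M^2).$$
Define
$$\beta_1=\frac{\sqrt{2K}+\sqrt L+\sqrt{2(K+L)\Lambda}}{\sqrt M},\qquad\beta_2=\frac{\sqrt K+\sqrt L+\sqrt{2K\log(eN/K)+4L\log N}}{\sqrt M}.$$
Since $K\log N=o(M)$,
$$\frac KL\beta_1^2=\frac{2K^2\Lambda}{LM}+o(1),\qquad\frac KL\beta_2^2=\frac{2K^2\log(N/K)}{LM}+o(1).\tag{16}$$
By (4) and a union bound over at most $(eN/K)^KN^L$ pairs of maximal size, w.h.p.
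$$\|\mathbf P_U\mathbf D_J\|\le\beta_2\quad\text{for all disjoint }U,J\text{ with }|U|\le K,\ |J|\le L.\tag{17}$$
Assume (5), (9) and (17). The rest of the proof is deterministic, and every $o(1)$ is uniform over signals and iterations.

Fix a run on $\mathbf x$, and let $S={\rm supp}(\mathbf x)$, $U^t=S\setminus T^t$ and $\gamma_t=1-tL/M$. Call an iteration *wasteful* if it adds more than $(1-\varepsilon/4)L$ indices outside $S$. Any other iteration adds at least $\varepsilon L/4$ indices of $S$. Such iterations are therefore correct, and together they add at most $4K/\varepsilon$ indices.

Suppose that the first $t$ iterations are correct and $U^t\ne\emptyset$. Then $t<K$, $\gamma_t\ge\varepsilon$, and $KL\le M$ gives
$$|U^t|\le K-t\le\gamma_tK.\tag{18}$$
We prove two statements by induction on $t$.

**(A)** $\|\mathbf P_{T^t}^\perp\mathbf D_{U^t}\mathbf z\|=(\sqrt{\gamma_t}+o(1))\|\mathbf z\|$ for all $\mathbf z$.

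**(B)** If iteration $t+1$ is wasteful, then it is correct and $\|\mathbf r^{t+1}\|^2\le(1-\varepsilon^2/4)\|\mathbf r^t\|^2$.

By (B), every iteration is correct, so the support is covered using at most $KL\le M$ columns. This gives the theorem. Earlier instances of (A) are used only through
$$\tfrac12\sqrt\varepsilon\,\|\mathbf x_{U^l}\|\le\|\mathbf r^l\|\le2\|\mathbf x_{U^l}\|\qquad(l<t),\tag{19}$$
so the error terms do not accumulate.

*Step 2: Proof of (A).* We show that the early selections hardly depend on the atoms in $U^t$. Let $R=\lceil80\varepsilon^{-2}\log M\rceil$, so that $(1-\varepsilon^2/4)^{R/2}\le M^{-10}$. Let $s\ge0$ be the largest integer such that $R$ of the iterations $s+1,\dots,t-1$ are wasteful. Take $s=0$ if there is none. Put
$$S'=S\cap T^t,\qquad B=U^t\cup\big(T^t\setminus(T^s\cup S)\big).$$
Then $|B|\le K+4K/\varepsilon+(R+1)L$, so $|B|\log N=o(M)$ by (2).

We claim that $(T^s,S')\in\mathcal F_B$. Both sets are disjoint from $B$, and $\|\mathbf D_{S'}\|\le2$ by (5). For $l<s$, the earlier instances of (B) and (19) give
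$$\|\mathbf x_{U^t}\|\le\|\mathbf x_{U^{t-1}}\|\le\frac{2}{\sqrt\varepsilon}\|\mathbf r^{t-1}\|\le\frac{2M^{-10}}{\sqrt\varepsilon}\|\mathbf r^l\|\le M^{-9}\|\mathbf x_{U^l}\|.$$
Set the entries of $\mathbf x$ in $U^t$ to zero. This changes $\mathbf r^l$ and each score by at most $2M^{-9}\|\mathbf x_{U^l}\|$, and it reduces $\|\mathbf x_{U^l}\|$ by at most half. By (19) and the selection rule, the truncated signal satisfies (7) and (8) along $T^0,\dots,T^s$. This proves the claim.

Let $E={\rm span}(\mathbf D_{T^s\cup S'})^\perp$. The set $T^t$ is the disjoint union of $T^s\cup S'$ and $B\setminus U^t$. Hence $\dim E=\gamma_tM+o(M)$, and
$$\|\mathbf P_{T^t}^\perp\mathbf D_{U^t}\mathbf z\|=\min_{\mathbf z'}\big\|\mathbf P_E(\mathbf D_{U^t}\mathbf z+\mathbf D_{B\setminus U^t}\mathbf z')\big\|.$$
By (9), all singular values of $\mathbf P_E\mathbf D_B$ equal $\sqrt{\gamma_t}+o(1)$. This gives the lower bound in (A), and taking $\mathbf z'=\mathbf 0$ gives the upper bound.

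*Step 3: Proof of (B).* Write $\mathbf r=\mathbf r^t$, which is nonzero by (A). Let $J$ be the set of wrong indices added by the wasteful iteration. By (5), (19) and the selection rule, $(T^t,S)\in\mathcal F_J$. We first show that
$$\|\mathbf D_J^T\mathbf r\|^2\le(1-\varepsilon+o(1))\frac LK\|\mathbf r\|^2.\tag{20}$$

The space $E_2$ has dimension at most $2K$, so (9) gives $\|\mathbf D_J^T\mathbf a\|\le\beta_1\|\mathbf a\|$ for all $\mathbf a\in E_2$. If $\Gamma=\Lambda$, take $\mathbf a=\mathbf r$ and use (16).

In the other case, $KL=o(M)$ and $\gamma_t=1-o(1)$. Put $\mathbf v=\mathbf D_{U^t}\mathbf x_{U^t}$, so that $\mathbf r=\mathbf v-\mathbf P_{T^t}\mathbf v$. By (5) and (A), $\|\mathbf v\|=(1+o(1))\|\mathbf r\|$, and thus $\|\mathbf P_{T^t}\mathbf v\|=o(\|\mathbf r\|)$. By (17),
$$\|\mathbf D_J^T\mathbf r\|\le\beta_2\|\mathbf v\|+\beta_1\|\mathbf P_{T^t}\mathbf v\|.$$
Since $\beta_1=O(\sqrt{L/K})$, (16) again yields (20).

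Next, (9) with $E_1$ gives $\|\mathbf P_{T^t}^\perp\mathbf D_j\|\ge\sqrt{\gamma_t}-o(1)$ for $j\in J$. By (A), $\|\mathbf P_{T^t}^\perp\mathbf D_i\|\le\sqrt{\gamma_t}+o(1)$ for $i\in U^t$. An index $i\in U^{t+1}$ was not selected, so its score is at most that of any $j\in J$. Therefore
$$|\langle\mathbf D_i,\mathbf r\rangle|\le(1+o(1))|\langle\mathbf D_j,\mathbf r\rangle|.$$
Square this, average over $j$, and sum over $i$. With (18) and (20), we obtain
$$\|\mathbf D_{U^{t+1}}^T\mathbf r\|^2\le\Big(\frac{1-\varepsilon}{1-\varepsilon/4}+o(1)\Big)\gamma_t\|\mathbf r\|^2\le\Big(1-\frac{3\varepsilon}4+o(1)\Big)\gamma_t\|\mathbf r\|^2.\tag{21}$$

On the other hand, $\|\mathbf r\|^2=\langle\mathbf D_{U^t}^T\mathbf r,\mathbf x_{U^t}\rangle$. The Cauchy–Schwarz inequality and (A) give $\|\mathbf D_{U^t}^T\mathbf r\|^2\ge(\gamma_t-o(1))\|\mathbf r\|^2$. Subtracting (21), we find that $V=U^t\setminus U^{t+1}$ satisfies
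$$\|\mathbf D_V^T\mathbf r\|^2\ge\tfrac12\varepsilon^2\|\mathbf r\|^2.\tag{22}$$
Thus $V\ne\emptyset$, and the iteration is correct. Finally, by (5),
$$\|\mathbf r\|^2-\|\mathbf r^{t+1}\|^2=\|\mathbf P_{T^{t+1}}\mathbf r\|^2\ge\frac{\|\mathbf D_V^T\mathbf r\|^2}{\|\mathbf D_V\|^2}\ge\frac{\varepsilon^2}{4}\|\mathbf r\|^2.$$
This completes the induction. ∎

## Appendix D: Proof of Theorem 2

*The bound $M/L$.* This is immediate for $L=1$, so let $L\ge2$ and $K=\lfloor M/L\rfloor+1$. Almost surely, for every $|T|\le M-2$ and $i\notin T$, the scores $\phi_T(\mathbf D_j,\mathbf P_T^\perp\mathbf D_i)$ with $j\notin T$ are distinct, and $j=i$ has the largest.

Starting from $T^0=\emptyset$, choose $i_l\notin T^{l-1}$ for $l=1,\dots,K$. For $l<K$, form $T^l$ by adding the $L$ best indices for the residual $\mathbf P_{T^{l-1}}^\perp\mathbf D_{i_l}$.

Let $\mathbf x$ have entries $x_{i_l}=\zeta^l$ and zeros elsewhere. As $\zeta\downarrow0$,
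$$\zeta^{-l}\mathbf P_{T^{l-1}}^\perp\mathbf D\mathbf x\to\mathbf P_{T^{l-1}}^\perp\mathbf D_{i_l}.$$
For small $\zeta$, the run therefore passes through $T^1,\dots,T^{K-1}$. The index $i_K$ is still missing, and another iteration would exceed $M$ columns.

*The bound $\kappa$.* If $\kappa\le M/L$, then $L^3\le Mh\le2M\log N$, so (11) applies. For $K=\lfloor(1+\varepsilon)\kappa\rfloor$, it follows that $K\log N=o(M)$ and $2\log(N/K)\sim h$.

Let $J=\{1,\dots,L\}$ and $\mathbf g=L^{-1/2}\sum_{j\in J}\mathbf D_j$. Then $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I/M)$. The vectors $\mathbf f_j=\mathbf D_j-\mathbf g/\sqrt L$, $j\in J$, are centered Gaussian with covariance at most $\mathbf I/M$. They are independent of $\mathbf g$ and of the columns outside $J$.

Given $\mathbf g$, the numbers $\alpha_i=\langle\mathbf D_i,\mathbf g\rangle$, $i\notin J$, are independent $\mathcal N(0,\|\mathbf g\|^2/M)$ variables. Let $S$ index the $K$ largest in absolute value. For fixed $\zeta\in(0,1)$, the number of indices with $M\alpha_i^2\ge2(1-\zeta)\|\mathbf g\|^2\log(N/K)$ is binomial with mean $K(N/K)^{\zeta-o(1)}$. It thus exceeds $K$ w.h.p. Together with a union bound for the maximum, this gives w.h.p.
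$$(1-o(1))\sqrt{h/M}\le|\alpha_i|\le2\sqrt{\log N/M}\qquad(i\in S).$$

Put $\mathbf s={\rm sign}(\boldsymbol\alpha_S)$, $\mathbf x_S=(\mathbf D_S^T\mathbf D_S)^{-1}\mathbf s$ and $\mathbf y=\mathbf D_S\mathbf x_S$. Then $|\langle\mathbf D_i,\mathbf y\rangle|=1$ for $i\in S$. By (5), $\|\mathbf x_S-\mathbf s\|=o(\sqrt K)$ and $\|\mathbf y\|=O(\sqrt K)$. Hence
$$\langle\mathbf g,\mathbf y\rangle\ge\sum_{i\in S}|\alpha_i|-o(\sqrt K)\|\boldsymbol\alpha_S\|\ge(1-o(1))K\sqrt{h/M}=(1+\varepsilon-o(1))\sqrt L.$$
Since $\mathbf y$ is independent of the $\mathbf f_j$, w.h.p.
$$\max_{j\in J}|\langle\mathbf f_j,\mathbf y\rangle|=O\big(\sqrt{K\log N/M}\big)=o(1).$$
Thus $\langle\mathbf D_j,\mathbf y\rangle\ge1+\varepsilon-o(1)$ for all $j\in J$. All column norms are $1+o(1)$, so these $L$ wrong atoms outscore every atom of $S$. ∎

## Appendix E: Proof of Theorem 3

The upper bound follows from Theorem 2.

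If $L^3\le2M\log N$, then (11) gives $\kappa^2\le2LM/\log N$. Otherwise, $(M/L)^2\le LM/(2\log N)$. In both cases, $\overline K^2\le2LM/\log N$. Hence $K=\lceil\overline K/12\rceil$ satisfies $KL\le M/2$ and $2K^2\Lambda\le(4/9+o(1))LM$. Theorem 1 with $\varepsilon=1/2$ gives the general lower bound.

For the three cases, fix $\varepsilon\in(0,1)$ and take $K=\lfloor(1-\varepsilon)\overline K\rfloor$. The first inequality in (10) holds by definition. The second holds for large $M$ for the following reasons.

1. In case 1, $2\Lambda\sim h$, so $2K^2\Lambda\le((1-\varepsilon)^2+o(1))LM$.
2. In case 2, (11) gives $\kappa L/M=\sqrt{L^3/(Mh)}\to0$. Thus $\overline K=\kappa$ and $KL=o(M)$. We may take $\Gamma=\log(N/K)$, which satisfies $2\Gamma\sim h$.
3. In case 3, $K^2\Lambda/(LM)\le16M\log N/L^3\to0$.

Theorem 1 now gives $K^\star\ge K$ w.h.p. ∎

## Appendix F: Proof of Theorem 4

Write $\mathbf e=x_0\mathbf D_0$ with $x_0=\sigma\sqrt M$. Then $\mathbf D_0$ is one more independent Gaussian column, which the algorithm may not select. Add the index $0$ to $S$ and to every $U^t$.

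Condition (8) involves only indices outside $S$, so Definition 2 covers these runs. Apply (5), (17) and Lemma 2 with $N+1$ and $K+1$, using $\varepsilon/2$ in Lemma 2. This changes (16) only by $o(1)$.

Repeat the induction of Appendix C while $U^t\ne\{0\}$. The proofs of (A) and (20) are unchanged. The bounds (18) and (21) hold with the index $0$ removed from $U^t$ and $U^{t+1}$.

It remains to bound the contribution of this index. By (A), $\mathbf D_{U^t}^T\mathbf P_{T^t}^\perp\mathbf D_{U^t}$ is within $o(1)$ of $\gamma_t\mathbf I$ in spectral norm. Therefore
$$\langle\mathbf D_0,\mathbf r\rangle=\gamma_tx_0+o(\|\mathbf x_{U^t}\|).$$
The amplitude assumption gives $x_0^2\le\varepsilon\|\mathbf x_{U^t}\|^2/8$, so
$$\langle\mathbf D_0,\mathbf r\rangle^2\le(\varepsilon/8+o(1))\gamma_t\|\mathbf r\|^2.$$
Thus (21) holds with $5\varepsilon/8$ in place of $3\varepsilon/4$. This still implies (22), and hence (B). ∎
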